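\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Round}{\operatorname{Round}}

\title{The Value of a Second Opinion in Multi-Verifier Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language model responses can be checked by a pool of cheap weak verifiers backed by a costly oracle. Recent work consults one verifier per response and goes directly to the oracle when that verifier is uncertain. Asking another verifier first looks cheaper. However, the logs of such a system never show two verifiers on the same response, so they do not reveal how the verifiers' mistakes overlap. We ask how much further calls can be guaranteed to save, given only these logs. Let $\alpha_0,\alpha_1$ be the false-accept and false-reject targets, and let $\pi_0,\pi_1$ be the proportions of incorrect and correct responses. We prove that no adaptive policy can guarantee a cost below $(\sqrt{\pi_0\alpha_0}+\sqrt{\pi_1\alpha_1})^2$ times that of the best one-call policy, whatever the pool, and that this constant is sharp. We then characterize exactly the escalation probabilities that can be guaranteed. As consequences, two calls always attain the smallest possible oracle frequency, and an explicit algorithm meets both targets at no more than $4.29$ times the optimal cost. We also find the optimal cost exponent for every larger limit on the number of calls.
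\end{abstract}

\section{INTRODUCTION}
Checking every language model response against ground truth is expensive. Selective verification lowers this expense by letting a weak verifier settle the responses on which it is confident, subject to targets on the false-accept and false-reject rates \citep{kiyani}. The OMVV algorithm of \citet{omvv} extends the idea to a pool of $K$ verifiers with different prices. It samples one verifier for each response, and that verifier accepts, rejects, or defers to the oracle.

In the experiments of \citet{omvv}, the verifiers cost $0.1$ and $0.2$ and the oracle costs $1$. It is natural to ask why an uncertain response should go to the oracle before the other verifier has seen it. The design of OMVV supplies an obstacle. Its logs identify each verifier's score distribution on correct and on incorrect responses, but not the joint distribution. A second verifier that is accurate overall may make all of its mistakes on the responses that the first one passes on.

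We therefore ask: \emph{what is a second opinion worth when every verifier has only been observed alone?} We allow any number of calls, in any adaptive and randomized order, and require both error targets to hold for every joint distribution consistent with the logs.

\textbf{Contributions.} Our answer has three parts.
\begin{enumerate}
\item[I)] We determine the largest saving that further calls can guarantee. They multiply the optimal cost by a factor of at least $\kappa=(\sqrt{\pi_0\alpha_0}+\sqrt{\pi_1\alpha_1})^2$, regardless of the number and prices of the verifiers, and a pool of two approaches this factor. With balanced labels and the targets $0.2$ used for OMVV, the limit is a saving of $60\%$.
\item[II)] We characterize exactly how often a policy must escalate beyond each price, and show that any $d$ such guarantees can be met with $d$ calls. In particular, two calls attain the optimal oracle frequency.
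\item[III)] We give an algorithm whose cost is within $\rho\approx4.285$ of a linear programming lower bound, with no relaxation of the error targets. The constant is optimal for that bound. We also determine the optimal cost exponent for $d$ calls.
\end{enumerate}

\section{RELATED WORKS}
Cascades are a standard way to reduce the cost of language models \citep{frugal}. \citet{chen} compares a two-model cascade with random mixing in terms of accuracy on the escalated queries, and \citet{kasa} order models using jointly observed failures. Both use information that one-call logs lack. Cascades of classifiers that either answer or abstain have been optimized under independence, full dependence \citep{baruah}, and a measured joint distribution \citep{abdelzaher}. \citet{guo} study the worst-case expected cost of asking language models in sequence. We have not been able to consult their full text, and we claim nothing new about ordering a given list of models until one succeeds. In our problem a verdict can be wrong, and the policy must decide how far to trust each score under two error constraints.

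Closest to our work is that of \citet{dil}, who combine information sources with known marginals and unknown dependence. Their sources are free and are observed together. For two states, they show that one source suffices with two actions, and that two sources suffice with three. Our two-call result is the counterpart of the latter statement when the two error rates and the oracle frequency each face their own worst case. Prices and sequential calls, which drive our other results, are absent from their model.

Several of our tools are borrowed. \citet{vww} use transport duality to dominate a test that is valid under arbitrary dependence by a sum of marginal functions. We combine this idea with the stop-loss identity for comonotone sums \citep{dhaene}. Our rounding step is the cube method of \citet{cube}, and randomly shifted geometric sequences are familiar from online search \citep{kao}. We prove each fact in the form needed.

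\section{PROBLEM SETUP}
A response has a label $g\in\{0,1\}$, where $1$ means correct. Label $g$ occurs with a given probability $\pi_g>0$. The false-accept target is $\alpha_0\in(0,1)$ and the false-reject target is $\alpha_1\in(0,1)$.

\textbf{Verifiers and oracle:} Verifier $k\in\{1,\dots,K\}$ has price $c_k\in[0,1]$ and returns a score $s_k$ in a finite set $\mathcal S_k$. Let $n=\sum_{k=1}^K|\mathcal S_k|$. The oracle has price $1$ and returns $g$.

\textbf{Single-verifier information:} For each verifier and label we are given numbers $\mu_k^g(s)\ge0$ with $\sum_{s\in\mathcal S_k}\mu_k^g(s)\ge1$. Let $\mathcal C_g$ be the set of distributions $\nu$ of the score vector $\mathbf s=(s_1,\dots,s_K)$ such that $\nu(s_k=s)\le\mu_k^g(s)$ for all $k$ and $s$. When the sums equal $1$, the $\mu_k^g$ are exact score histograms. Larger sums allow upper confidence bounds. For convenience we add a dummy verifier $0$ with price $0$, a single score, and $\mu_0^g=1$.

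\textbf{Policies:} A policy is a distribution over decision trees. A tree calls distinct verifiers, choosing each from the scores seen so far, and ends by accepting, rejecting, or querying the oracle. A policy is \emph{certified} if
\[
\max_{\nu\in\mathcal C_0}\Pr_\nu(\text{accept})\le\alpha_0,
\qquad
\max_{\nu\in\mathcal C_1}\Pr_\nu(\text{reject})\le\alpha_1.
\]
Its guaranteed cost is $\sum_g\pi_g\max_{\nu\in\mathcal C_g}\E_\nu[\text{total price paid}]$. Let $B_d$ be the least guaranteed cost of a certified policy with at most $d$ verifier calls, and let $B^\star=B_K$. An oracle query does not count as a call. Thus $B_1$ is the best cost available to a one-call design.

These guarantees also apply to a fixed stream. If its per-label score histograms are bounded by $\mu$, its empirical joint distributions lie in $\mathcal C_0$ and $\mathcal C_1$. A certified policy then meets both targets in expectation, whatever the order of the stream.

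\textbf{Problem Statement.}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Given:} prices $c_k$, single-verifier histograms $\mu_k^g$, label proportions $\pi_g$, and targets $\alpha_g$.

\smallskip
\textbf{Goal:} determine how far $B^\star$ can lie below $B_1$, and construct a certified policy with cost close to $B^\star$ and few calls.
\end{minipage}}
\end{center}

\section{METHODOLOGY}
Decision trees and joint distributions can both have size exponential in $K$. We replace them by an object that treats each verifier separately.

\textbf{Error.} A \emph{certificate} is a family of functions $\phi_k,\chi_k:\mathcal S_k\to[0,\infty)$, for $0\le k\le K$, with
\begin{equation}\label{eq:cert}
\sum_k\sum_s\mu_k^0(s)\phi_k(s)\le\alpha_0,
\qquad
\sum_k\sum_s\mu_k^1(s)\chi_k(s)\le\alpha_1.
\end{equation}
Score $s$ of verifier $k$ licenses an amount $\phi_k(s)$ of acceptance probability and an amount $\chi_k(s)$ of rejection probability. Write $h_k=\phi_k+\chi_k$.

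\textbf{Cost.} For $c\in[0,1]$, let $V(c)=\{k:c_k\le c\}$, and let $\Delta(c)$ be the set of probability vectors supported on $V(c)$. Define
\begin{equation}\label{eq:U}
U_g(c)=\min_{y\in\Delta(c)}\sum_k\sum_s\mu_k^g(s)\big(y_k-h_k(s)\big)_+.
\end{equation}
This will bound the probability that a response with label $g$ needs anything priced above $c$. It is a nonincreasing, right-continuous step function with values in $[0,1]$. Set
\begin{equation}\label{eq:L}
L=\min_{\text{certificates}}\ \sum_g\pi_g\int_0^1U_g(c)\,dc.
\end{equation}
Since $V(c)$ takes at most $K+1$ values, \eqref{eq:L} is a linear program of size polynomial in $n$.

\subsection{ALGORITHM}
A certificate may spread its weight over many verifiers, and calling all of them would be costly. We sample a few and scale up their weights, using nested samples that agree with one another on average.

Fix \emph{checkpoints} $(b_1,g_1),\dots,(b_d,g_d)$, each consisting of a price and a label. Let $y^j$ attain the minimum defining $U_{g_j}(b_j)$. Suppose that a weight vector $z\ge0$ satisfies
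\begin{equation}\label{eq:balance}
\langle y^i,z\rangle=1\qquad(1\le i\le j).
\end{equation}
The all-ones vector $\mathbf1$ does so for every $j$. Call $(y_k^1,\dots,y_k^j)$ the \emph{column} of verifier $k$.

The procedure $\Round_j(z)$ first sets $z_k=0$ wherever the column is zero. While the columns on the support of $z$ are linearly dependent, it picks, by a fixed rule, a nonzero $v$ on that support with $\langle y^i,v\rangle=0$ for all $i\le j$. The columns are nonnegative and nonzero, so $v$ has entries of both signs. The nonnegative points of the line $z+\mathbb Rv$ therefore form a segment. The procedure moves to a random endpoint of this segment, with probabilities that preserve the mean. Each move shrinks the support, so the procedure terminates.

Next we define cumulative probabilities of acceptance and rejection. Put $\Phi(z,\mathbf s)=\sum_kz_k\phi_k(s_k)$ and $X(z,\mathbf s)=\sum_kz_k\chi_k(s_k)$. Let $\bar A_1=\bar R_1=0$, and for $j\ge2$ let
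\[
\bar A_j(z,\mathbf s)=\E\,A_{j-1}(\Round_{j-1}(z),\mathbf s),
\qquad
\bar R_j(z,\mathbf s)=\E\,R_{j-1}(\Round_{j-1}(z),\mathbf s).
\]
For every $j$, at the same argument $(z,\mathbf s)$, let
\begin{equation}\label{eq:topup}
A_j=\min\{\Phi,\,1-\bar R_j\},\qquad R_j=\min\{X,\,1-A_j\}.
\end{equation}
These quantities depend only on the scores of verifiers in the support of $z$.

\begin{algorithm}[h]
\caption{Certified multi-call verification of one response}\label{alg}
\begin{algorithmic}[1]
\Require a certificate and checkpoints $(b_j,g_j)_{j=1}^d$
\State \textbf{Sample:} $z^d\gets\Round_d(\mathbf1)$, then $z^j\gets\Round_j(z^{j+1})$ for $j=d-1,\dots,1$
\For{stage $j=1,\dots,d$}
\State \textbf{Score:} call the verifiers in the support of $z^j$ that have not yet been called
\State Evaluate $\bar A_j,\bar R_j,A_j,R_j$ at $(z^j,\mathbf s)$
\State \textbf{Decide:} accept w.p.\ $\frac{A_j-\bar A_j}{1-\bar A_j-\bar R_j}$, reject w.p.\ $\frac{R_j-\bar R_j}{1-\bar A_j-\bar R_j}$, and otherwise continue
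\EndFor
\State If still undecided, query the oracle
\end{algorithmic}
\end{algorithm}

Deleting one row lowers the rank of the columns by at most one. Each rounding after the first therefore makes at most one random move, and stage $j$ needs $O(2^j)$ evaluations of \eqref{eq:topup}.

\section{THEORETICAL ANALYSIS}
\textbf{The value of further calls.} A large pool with widely spread prices offers many possible cascades, so one might expect the advantage over a single call to be unbounded. In fact it is limited by the targets and label proportions alone. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}[Value of further calls]\label{thm:value}
Let $\kappa=(\sqrt{\pi_0\alpha_0}+\sqrt{\pi_1\alpha_1})^2$.
\begin{enumerate}
\item[(a)] For every pool there is a pair $(\nu_0,\nu_1)\in\mathcal C_0\times\mathcal C_1$ such that every policy meeting both targets under this pair has expected cost at least $\kappa B_1$ under it. In particular,
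\[
\kappa B_1\le B^\star\le B_1.
\]
\item[(b)] If $\kappa\alpha_g<\pi_g$ for both labels, then for every $\varepsilon>0$ there is a pool of two verifiers with $B_1>0$ and $B_2\le(1+\varepsilon)\kappa B_1$.
\end{enumerate}
\end{theorem}

For balanced labels and a common target $\alpha$, we have $\kappa=2\alpha$, and the condition in (b) is just $\alpha<1/2$. Part (a) applies even to a policy that is told $(\nu_0,\nu_1)$. It cannot hold for every joint distribution: two free verifiers may return individually uninformative bits whose parity is the label.

\textbf{Escalation.} Say that a policy \emph{escalates beyond $c$} if it queries the oracle or calls a verifier outside $V(c)$. Let $u_g(c)$ be the largest probability of this event over $\mathcal C_g$.

\begin{theorem}[Certificates describe all policies]\label{thm:char}
\leavevmode
\begin{enumerate}
\item[(a)] For every certified policy there is a certificate with $U_g(c)\le u_g(c)$ for all $g$ and $c$, and with $\sum_g\pi_g\int_0^1U_g$ at most the policy's guaranteed cost.
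\item[(b)] For every certificate and list of checkpoints, Algorithm~\ref{alg} is certified. The calls made by the end of stage $j$ can be assigned to distinct indices $i\le j$ so that the call assigned to $i$ costs at most $b_i$. Under every $\nu\in\mathcal C_{g_j}$, the response is undecided after stage $j$ with probability at most $U_{g_j}(b_j)$.
\end{enumerate}
\end{theorem}

List every price in increasing order, once for each label. Part (b) then gives $u_g\le U_g$ everywhere. A pair of escalation bounds is therefore attainable if and only if it lies above $(U_0,U_1)$ for some certificate. The two checkpoints $(1,0)$ and $(1,1)$ give the following.

\begin{corollary}[Two calls]
Every certified policy can be replaced by a certified policy with at most two calls, without increasing the worst-case oracle frequency under either label.
\end{corollary}

\textbf{Total cost.} Let $r\approx1.835$ be the root above $1$ of $(2r+1)\ln r=r+1$, and put
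\[
\rho=\frac{r^2+r}{2\ln r}=r^2+\frac r2\approx4.285.
\]

\begin{theorem}[Near-optimal cost]\label{thm:cost}
Every pool satisfies $L\le B^\star\le\rho L$. The upper bound is attained by Algorithm~\ref{alg} with geometrically increasing checkpoint prices and alternating labels. No smaller constant holds for all pools and targets.
\end{theorem}

This policy has $O(1+\log(1/c_{\min}))$ stages, where $c_{\min}$ is the least positive price. It uses a number of arithmetic operations polynomial in $n$ and $1/c_{\min}$. A limit on the number of calls has the following effect.

\begin{theorem}[Limited calls]\label{thm:depth}
Let $d\ge2$ and $\ell=\lfloor d/2\rfloor$. Every pool satisfies $B_d\le(d+1)(B^\star)^{\ell/(\ell+1)}$. For every $\varepsilon\in(0,1/4]$ there are a pool and targets with $B^\star\le(d+3)\varepsilon$ and $B_d\ge\frac14\varepsilon^{\ell/(\ell+1)}$.
\end{theorem}

The targets in this lower bound shrink with $\varepsilon$, as Theorem~\ref{thm:value} shows they must.

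\textbf{Learning from one-call logs.} On an i.i.d.\ stream, OMVV queries the oracle at round $t$ with a known probability $q_t\ge q_{\min}$. Retaining each labeled round with probability $q_{\min}/q_t$ gives unbiased samples of the selected verifier's raw score and the label. Such samples suffice.

\begin{corollary}[Finite samples]\label{cor:samples}
Suppose that $m$ independent scores are available for each verifier and label. Let $\gamma=\sqrt{\ln(4n/\delta)/(2m)}$, and let $\mu$ be the empirical histograms plus $\gamma$. With probability at least $1-\delta$, the policy of Theorem~\ref{thm:cost} meets both targets under the true distribution, and its expected cost is at most
\[
\rho\left(B^\star_{\rm true}+\frac{4n\gamma}{\min\{\alpha_0,\alpha_1\}}\right),
\]
where $B^\star_{\rm true}$ is the optimum for the exact histograms.
\end{corollary}

\section{WORKED EXAMPLE}
We report no experiments. To illustrate Theorem~\ref{thm:value}, take balanced labels and $\alpha_0=\alpha_1=0.2$. Verifier 1 is free. Under either label it is right with probability $0.76$, wrong with probability $0.20$, and uncertain with probability $0.04$. Verifier 2 costs $0.2$ and is always right.

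Passing the uncertain responses to verifier 2 meets both targets at cost $0.008$. A one-call policy can instead toss a coin on those responses, which raises both error rates to $0.22$. It must then compensate by sending $1/11$ of all responses directly to verifier 2, at cost $0.2/11$. The proof of Theorem~\ref{thm:value}(b) shows that no one-call policy is cheaper. The second opinion thus saves $56\%$, close to the universal limit of $60\%$.

\section{CONCLUSION}
When verifiers have only been observed alone, further calls can guarantee a cost as low as $\kappa$ times the one-call optimum, and no lower. Two calls suffice for the optimal oracle frequency, and a linear program determines the optimal total cost within a factor of $4.29$. We leave open whether $B^\star$ can be computed exactly in polynomial time. Our policies also take the histograms as given and use no features of the query. Tracking drifting histograms and using shared features, such as the agreement score of OMVV, are natural extensions.

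\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:value}}
We use the dual of a one-call problem to build a joint distribution with a set of hard responses. On these responses, every way of learning the label is at least as expensive as a common threshold. Part (a) is trivial if $B_1=0$, so assume $B_1>0$.

\textbf{Claim 1 (Overlap of the histograms).} There are $\lambda_0,\lambda_1$ and $N$ with $0<N\le\min\{1,\lambda_0,\lambda_1\}$ such that
\begin{equation}\label{eq:dual}
N-\sum_g\lambda_g\alpha_g\ge B_1,
\qquad
\sum_s\min_g\lambda_g\mu_k^g(s)\ge N-c_k\quad\text{for all }k.
\end{equation}
\begin{proof}
For $0\le k\le K$ and $E\subseteq\mathcal S_k$, consider the rule that calls $k$, accepts on $E$, and rejects otherwise. Give it the triple $(c_k,\mu_k^0(E),\mu_k^1(E^c))$, which bounds its cost and its two error rates. Give the rule that queries the oracle directly the triple $(1,0,0)$.

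Minimize the first coordinate over mixtures whose other coordinates are at most $\alpha_0$ and $\alpha_1$. This program is feasible. Every feasible mixture is a certified one-call policy, so its value $\widehat B$ is at least $B_1$. Linear programming duality gives $\lambda_0,\lambda_1\ge0$ such that every triple $(c,e_0,e_1)$ satisfies
\[
c+\lambda_0e_0+\lambda_1e_1\ge N:=\widehat B+\lambda_0\alpha_0+\lambda_1\alpha_1.
\]
The oracle gives $N\le1$. The two rules of the dummy verifier give $N\le\lambda_0$ and $N\le\lambda_1$. Minimizing over $E$ gives the second part of \eqref{eq:dual}.
\end{proof}

Put $H_g=N/\lambda_g\in(0,1]$. By \eqref{eq:dual}, $\sum_g\alpha_g/H_g\le1$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cs}
\sum_g\pi_gH_g\ge\Big(\sum_g\pi_gH_g\Big)\Big(\sum_g\frac{\alpha_g}{H_g}\Big)\ge\kappa.
\end{equation}

Let $\theta_k=(1-c_k/N)_+$ for $k\ge1$. By \eqref{eq:dual}, there is a distribution $m_k$ on $\mathcal S_k$ with $N\theta_km_k\le\min_g\lambda_g\mu_k^g$. Equivalently, $H_g\theta_km_k\le\mu_k^g$ for both labels. Since $\mu_k^g$ has total mass at least $1$, there is also a distribution $m_k^g$ with
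\begin{equation}\label{eq:mix}
H_g\theta_km_k+(1-H_g\theta_k)m_k^g\le\mu_k^g.
\end{equation}
Define $\nu_g$ as follows. The response is \emph{hard} with probability $H_g$. On a hard response, each verifier $k$ is independently \emph{blind} with probability $\theta_k$. On other responses no verifier is blind. Given these choices, the scores are independent, drawn from $m_k$ for blind verifiers and from $m_k^g$ for the rest. By \eqref{eq:mix}, $\nu_g\in\mathcal C_g$.

\textbf{Claim 2 (Cost of a hard response).} A policy that meets both targets under $(\nu_0,\nu_1)$ pays at least $B_1$ in expectation on a hard response of either label.
\begin{proof}
Condition on a hard response. Call it a \emph{breakthrough} when the policy queries the oracle or calls a verifier that is not blind. Until the first breakthrough, the run has the same distribution under both labels. Let $p$ be the probability of a breakthrough. Let $a_0$ and $a_1$ be the probabilities of accepting and of rejecting without one, so that $p+a_0+a_1=1$.

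The targets imply $H_ga_g\le\alpha_g$, that is, $Na_g\le\lambda_g\alpha_g$. Hence $Np\ge B_1$ by \eqref{eq:dual}.

Before the first breakthrough, a call to a new verifier $k$ is a breakthrough with conditional probability $1-\theta_k\le c_k/N$. An oracle query is one with probability $1\le1/N$. Summing over the steps of the run shows that the expected cost is at least $Np$.
\end{proof}

Claim 2 and \eqref{eq:cs} give an expected cost of at least $\sum_g\pi_gH_gB_1\ge\kappa B_1$, which proves (a).

\begin{proof}[Proof of part (b)]
Now set $H_g=\sqrt{\kappa\alpha_g/\pi_g}<1$. Then $\sum_g\alpha_g/H_g=1$ and $\sum_g\pi_gH_g=\kappa$. Decrease $\varepsilon$ if necessary so that $(1+\varepsilon)H_g\le1$ for both labels.

Verifier 1 is free. Under label $g$ it returns $1-g$ with probability $\alpha_g$, returns ``?'' with probability $\varepsilon H_g$, and returns $g$ otherwise. These are valid probabilities because $\alpha_g<H_g$. Verifier 2 always returns $g$. Its price $c\in(0,1]$ is small enough that
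\[
\lambda_g:=\frac{c}{(1+\varepsilon)H_g}\le\pi_g\qquad(g=0,1).
\]
Following verifier 1, and calling verifier 2 on ``?'', is certified. Thus $B_2\le c\varepsilon\kappa$.

The score $1-g$ of verifier 1 satisfies
\[
\frac{\mu_1^{1-g}(1-g)}{H_{1-g}}
=\frac1{H_{1-g}}-\frac{\alpha_{1-g}}{H_{1-g}}-\varepsilon
\ge1-\frac{\alpha_{1-g}}{H_{1-g}}
=\frac{\mu_1^g(1-g)}{H_g}.
\]
The scores $0$ and $1$ therefore contribute $1$ in total to $\sum_s\min_g\mu_1^g(s)/H_g$, and ``?'' contributes $\varepsilon$. Hence $\sum_s\min_g\lambda_g\mu_1^g(s)=c$.

Consider a one-call tree with error rates $e_0,e_1$. We show that its cost plus $\sum_g\lambda_ge_g$ is at least $c$. This is clear if it calls verifier 2. Otherwise we may assume that it calls the free verifier 1. At score $s$, accepting contributes $\lambda_0\mu_1^0(s)$, rejecting contributes $\lambda_1\mu_1^1(s)$, and the oracle contributes $\sum_g\pi_g\mu_1^g(s)$. Each is at least $\min_g\lambda_g\mu_1^g(s)$, so the total is at least $c$.

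Averaging over trees gives $B_1\ge c-\sum_g\lambda_g\alpha_g=c\varepsilon/(1+\varepsilon)$, and so $B_2\le(1+\varepsilon)\kappa B_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
Claims 1 and 2 prove part (a), and Claims 3 and 4 prove part (b).

\textbf{Claim 1 (Additive bound).} For every certified policy there is a certificate such that, for all $\mathbf s$ and $c$,
\[
\Pr(\text{escalate beyond }c\mid\mathbf s)\ge\Big(1-\sum_{k\in V(c)}h_k(s_k)\Big)_+.
\]
\begin{proof}
Let $p(\mathbf s)$ be the probability of acceptance on $\mathbf s$. The linear program $\max_{\nu\in\mathcal C_0}\E_\nu p$ has value at most $\alpha_0$. Its dual gives $\phi_0\in\mathbb R$ and functions $\phi_1,\dots,\phi_K\ge0$ that satisfy the first inequality of \eqref{eq:cert} and
\[
p(\mathbf s)\le\sum_{k=0}^K\phi_k(s_k)\qquad\text{for all }\mathbf s.
\]
For each $k\ge1$, subtract $\min_s\phi_k(s)$ from $\phi_k$ and add it to $\phi_0$. This preserves \eqref{eq:cert}, because each $\mu_k^0$ has mass at least $1$. Each such $\phi_k$ now vanishes at some score $s_k^*$, and $\phi_0\ge p(\mathbf s^*)\ge0$.

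The probability of accepting without escalating beyond $c$ depends only on the scores in $V(c)$. Replacing every other score by $s_k^*$ shows that it is at most $\sum_{k\in V(c)}\phi_k(s_k)$. The same argument for rejection gives the functions $\chi_k$. Adding the two bounds proves the claim.
\end{proof}

\textbf{Claim 2 (One distribution for all prices).} For every certificate and label $g$, there is $\nu_g\in\mathcal C_g$ with
\[
\E_{\nu_g}\Big(1-\sum_{k\in V(c)}h_k(s_k)\Big)_+\ge U_g(c)\qquad\text{for all }c.
\]
\begin{proof}
Order the scores of verifier $k$ by increasing $h_k$. Starting at $0$, lay out consecutive intervals of lengths $\mu_k^g(s)$, closed on the left and open on the right. Draw one $\omega$ uniformly from $[0,1)$, and give each verifier the score whose interval contains $\omega$. This defines $\nu_g\in\mathcal C_g$. The resulting value $f_k(\omega)$ of $h_k$ is a nondecreasing, right-continuous step function.

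Fix $c$, and let all sums over $k$ range over $V(c)$. Suppose first that $\sum_kf_k$ reaches $1$, and let $\omega^*$ be the first point where it does. Choose $y_k\in[f_k(\omega^*-),f_k(\omega^*)]$ with $\sum_ky_k=1$, where $f_k(0-)=0$. If the sum never reaches $1$, put $\omega^*=1$, take $y_k=f_k(1-)$ for $k\ge1$, and give the remaining mass to the dummy.

In both cases $f_k\le y_k$ on $[0,\omega^*)$, and every score with $h_k(s)<y_k$ has its interval inside $[0,\omega^*)$. Therefore
\[
U_g(c)\le\sum_k\sum_s\mu_k^g(s)\big(y_k-h_k(s)\big)_+
=\sum_k\int_0^{\omega^*}(y_k-f_k)
=\int_0^1\Big(1-\sum_kf_k\Big)_+.\qedhere
\]
\end{proof}

By Claims 1 and 2, the policy escalates beyond $c$ with probability at least $U_g(c)$ under $\nu_g$. Its total payment is at least its largest single payment. Integrating over $c$ shows that its expected cost under $\nu_g$ is at least $\int_0^1U_g$. This proves (a).

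\textbf{Claim 3 (Few calls).} The support of $z^j$ contains that of $z^{j-1}$. Its elements can be assigned to distinct indices $i\le j$ so that $c_k\le b_i$ when $k$ is assigned to $i$.
\begin{proof}
Rounding never enlarges a support. The columns on the support of $z^j$ are linearly independent, so some choice of rows gives a nonsingular square matrix. A nonzero term of its determinant assigns each $k$ to a distinct row $i$ with $y_k^i>0$. Since $y^i\in\Delta(b_i)$, this implies $c_k\le b_i$.
\end{proof}

\textbf{Claim 4 (Cumulative decisions).} Fix $\mathbf s$. Conditional on $z^j,\dots,z^d$, the probabilities of acceptance and rejection by the end of stage $j$ are $A_j(z^j,\mathbf s)$ and $R_j(z^j,\mathbf s)$. Moreover, $A_j+R_j=\min\{1,\Phi+X\}$.
\begin{proof}
We use induction on $j$. By \eqref{eq:topup}, $A_{j-1}\le\Phi$, $R_{j-1}\le X$ and $A_{j-1}+R_{j-1}\le1$. Also $\E\Round_{j-1}(z)\le z$ in each coordinate. Hence
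\[
\bar A_j\le\Phi,\qquad\bar R_j\le X,\qquad\bar A_j+\bar R_j\le1,
\]
and these inequalities are trivial for $j=1$. It follows from \eqref{eq:topup} that $A_j\ge\bar A_j$ and $R_j\ge\bar R_j$.

If $A_j=\Phi$, then $A_j+R_j=\min\{1,\Phi+X\}$ directly. Otherwise $A_j=1-\bar R_j$ and $R_j=\bar R_j$, so the sum is $1$, while $\Phi+X\ge1$. The probabilities used at stage $j$ are thus nonnegative and sum to at most $1$.

Condition on $z^j,\dots,z^d$ and average the induction hypothesis over $z^{j-1}$. The earlier stages accept with probability $\bar A_j$ and reject with probability $\bar R_j$. Stage $j$ is reached with probability $1-\bar A_j-\bar R_j$, so a zero denominator is almost surely never used. The decision at this stage depends only on $(z^j,\mathbf s)$ and fresh randomness. It adds exactly $A_j-\bar A_j$ and $R_j-\bar R_j$.
\end{proof}

We have $\E z^j\le\mathbf1$ for all $j$. By Claim 4, the probability of accepting $\mathbf s$ is at most $\E\Phi(z^d,\mathbf s)\le\sum_k\phi_k(s_k)$, and likewise for rejection. By \eqref{eq:cert}, the policy is certified. By Claim 4 and \eqref{eq:balance}, the probability that $\mathbf s$ is undecided after stage $j$ is
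\[
\E\Big(\sum_kz_k^j\big(y_k^j-h_k(s_k)\big)\Big)_+\le\sum_k\big(y_k^j-h_k(s_k)\big)_+.
\]
Under any $\nu\in\mathcal C_{g_j}$, the right side has expectation at most $U_{g_j}(b_j)$. Together with Claim 3, this proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{sec:costproof}
Theorem~\ref{thm:char}(a) gives $L\le B^\star$.

\textbf{Claim 1 (Upper bound).} $B^\star\le\rho L$.
\begin{proof}
Take an optimal certificate and draw $\xi$ uniformly from $[0,1)$. Use the checkpoints $b_j=r^{j+2\xi}$ and $g_j=j\bmod2$, indexed by $j_0\le j\le j_1$. Here $j_1$ is the last integer with $b_j<1$, and $j_0$ is the largest integer for which $b_{j_0+1}$ is below every positive price, including the oracle's. Regard the oracle as stage $j_1+1$. Its price is at most $b_{j_1+1}$.

Calls assigned to the first two checkpoints are free. By Theorem~\ref{thm:char}(b), the total payment is at most the sum of $b_j$ over the stages $j\ge j_0+2$ that are reached. Fix a label $g$. Each such stage has the form $i+1$ or $i+2$ for a checkpoint $i$ with $g_i=g$, and is reached with probability at most $U_g(b_i)$. The expected payment under any $\nu\in\mathcal C_g$ is therefore at most
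\[
(r+r^2)\,\E_\xi\sum_{i:\,g_i=g}b_iU_g(b_i)
\le\frac{r+r^2}{2}\int_{-\infty}^0r^xU_g(r^x)\,dx
=\rho\int_0^1U_g(c)\,dc.\qedhere
\]
\end{proof}

The lower bounds here and in Theorem~\ref{thm:depth} use one family of pools. Take balanced labels, targets $\alpha_0=\alpha_1=\varepsilon^2$, a finite set of prices $\Gamma\subset[\varepsilon,1)$, and a nonincreasing function $\beta:\Gamma\to[\varepsilon,1]$. For every $c\in\Gamma$ and label $g$ there is a verifier of \emph{type} $g$ with price $c$. Under label $g$ it announces the label with probability $1-\beta(c)$. In every other case it is silent.

Couple the verifiers through one uniform $\omega\in[0,1]$, so that a verifier of the true type speaks exactly when $\omega>\beta(c)$. Under either label, all verifiers are silent with probability at least $\varepsilon$. On the all-silent vector, a certified policy must therefore query the oracle with probability at least $1-2\varepsilon$.

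Consider a tree that does so. Let $x_1,x_2,\dots$ be the prices along its all-silent path, ending with the oracle's price $1$. Let $\beta_i^g$ be the least value of $\beta$ among the type-$g$ verifiers called before step $i$, or $1$ if there are none. Under label $g$, step $i$ is reached with probability $\beta_i^g$. The tree's expected cost is thus at least
\begin{equation}\label{eq:path}
\frac12\sum_ix_i(\beta_i^0+\beta_i^1).
\end{equation}

\textbf{Claim 2 (Sharpness).} The ratio $B^\star/L$ can be arbitrarily close to $\rho$.
\begin{proof}
Let $\Gamma=\{\varepsilon(1+\eta)^i:i\ge0\}\cap[\varepsilon,1)$ and $\beta(c)=\varepsilon/c$. The certificate that gives weight $1$ to the verdict of each announcement has $U_g(c)\le\min\{1,(1+\eta)\varepsilon/c\}$. Hence $L\le\varepsilon+(1+\eta)\varepsilon\ln(1/\varepsilon)$.

Along the silent path, record the highest price called so far for each type, starting both records at $\varepsilon$. Let $m\le M$ be the two records. A step of price $x$ contributes $\varepsilon/2$ times its \emph{charge} $x(1/m+1/M)$ to \eqref{eq:path}. Define
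\[
\Psi=r^2\ln m+(r^2+r)\ln M.
\]
Discard verifier calls that change neither record. Divide the others into phases, each consisting of a call that raises $M$ followed by calls that raise only $m$. We show that the charge of a phase is at least the increase in $\Psi$.

Suppose that a phase starts with $M/m=t$ and that its first call multiplies $M$ by $w$. Put $P=wt$. That call has charge $P+w$ and multiplies $m$ by at most $t$. The remaining calls multiply $m$ by a total factor $v\le P$. During them $M/m\le P$. Since $x\ge e\ln x$ for $x>0$, their total charge is at least $e(1+1/P)\ln v$. The charge of the phase minus the increase in $\Psi$ is therefore at least
\begin{equation}\label{eq:phase}
(P-r^2\ln P)+(w-r\ln w)-(r^2-e-e/P)_+\ln P.
\end{equation}
The minima of the first two brackets sum to $r^2+r-(2r^2+r)\ln r=0$. This settles the case where the last term vanishes, which includes all $P\le4$.

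In the remaining case, $w-r\ln w\ge r-r\ln r>0.72$ and $2r^2-e<4.02$. So \eqref{eq:phase} is at least $0.72+(P-4.02\ln P)+e\ln P/P$. This is positive by the following lower bounds.
\[
\begin{array}{c|cccc}
\text{range of }P&[4,5]&[5,7]&[7,8]&[8,\infty)\\\hline
P-4.02\ln P&-1.58&-1.47&-0.83&-0.36\\
e\ln P/P&0.87&0.755&0.70&0
\end{array}
\]

Initially $\Psi=-2\rho\ln(1/\varepsilon)$. The final oracle query has charge $1/m+1/M\ge-\Psi-C$ for an absolute constant $C$. The total charge is thus at least $2\rho\ln(1/\varepsilon)-C$, and
\[
B^\star\ge(1-2\varepsilon)\,\varepsilon\big(\rho\ln(1/\varepsilon)-C/2\big).
\]
Let $\varepsilon\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}
For the upper bound, take an optimal certificate. If $L=0$, then $U_g(0)=0$, and two checkpoints at price $0$ give cost $0$. Otherwise let $t=L^{-1/(\ell+1)}$. Use a pair of checkpoints, one for each label, at each of the prices $Lt,Lt^2,\dots,Lt^\ell$.

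Monotonicity gives $\sum_g\pi_gU_g(c)\le L/c$. The response is therefore undecided after pair $j$ with probability at most $t^{-j}$. Each pair contributes at most $2Lt$ to the expected cost, and the oracle contributes at most $t^{-\ell}=Lt$. Hence
\[
B_d\le(2\ell+1)Lt\le(d+1)(B^\star)^{\ell/(\ell+1)}.
\]

For the lower bound, let $t=\varepsilon^{-1/(\ell+1)}$. Use the pool of Section~\ref{sec:costproof} with prices $\varepsilon t^j$ and $\beta(\varepsilon t^j)=t^{-(j+1)}$ for $0\le j\le\ell$. Call the verifiers in increasing order of price until one speaks, and use the oracle last. This policy makes no errors. Under any joint distribution, it pays at most $2\varepsilon$ in expectation for each price level and $\varepsilon$ for the oracle. Thus $B^\star\le(d+3)\varepsilon$.

On a silent path with at most $d$ calls, some type $g$ is called at most $\ell$ times, so one of its levels $j$ is skipped. Consider the first step that uses a type-$g$ verifier above level $j$ or the oracle. Its price is at least $\varepsilon t^{j+1}$, and at that step $\beta_i^g\ge t^{-j}$. By \eqref{eq:path},
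\[
B_d\ge(1-2\varepsilon)\frac{\varepsilon t}{2}\ge\frac14\varepsilon^{\ell/(\ell+1)}.
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:samples}}
Let $P_k^g$ be the true histograms. By Hoeffding's inequality and a union bound over their $2n$ entries, $P_k^g\le\mu_k^g\le P_k^g+2\gamma$ with probability at least $1-\delta$. On this event the true joint distributions lie in $\mathcal C_0$ and $\mathcal C_1$, so both targets hold.

Put $\theta=2n\gamma/\min_g\alpha_g$. It suffices to show that $L(\mu)\le L(P)+2\theta$, which is trivial if $\theta\ge1$. Otherwise take an optimal certificate for $P$. Truncating its functions at $1$ leaves \eqref{eq:U} unchanged. Multiplying them by $1-\theta$ then gives a certificate for $\mu$, since $(1-\theta)(\alpha_g+2n\gamma)\le\alpha_g$.

Because $(y-(1-\theta)h)_+\le(y-h)_++\theta y$, this scaling increases $U_g(c)$ by at most $\theta$. Replacing $P$ by $\mu$ in \eqref{eq:U} adds at most $2n\gamma\le\theta$. The result follows from Theorem~\ref{thm:cost} and $L(P)\le B^\star_{\rm true}$.\qed

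\end{document}
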